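\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{known}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poi}{\operatorname{Poi}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}

\title{On the Quantiles of the $\ell_1$ Error of the Empirical Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a formula for every upper quantile of the $\ell_1$ distance between a distribution on a countable set and its empirical estimate from $n$ samples. The formula is always a valid deviation bound, and it exceeds the true quantile by at most $C/\sqrt n$, where $C$ does not depend on the distribution, the sample size or the confidence level. A closed-form special case strictly improves the inequalities of Berend and Kontorovich (2012), for finite and for infinite support.
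\end{abstract}

\section{Introduction}

How far can the empirical distribution be from the true one, at a prescribed level of confidence? Let $X_1,X_2,\ldots$ be independent draws from a distribution $\bp$ on a countable set. We list its atoms as $p_1\ge p_2\ge\cdots$, appending zeros if the support is finite. Write $N_j$ for the number of occurrences of $j$ among $X_1,\ldots,X_n$, and put
\[
J_n=\sum_{j\in\N}\Bigl|\frac{N_j}{n}-p_j\Bigr|,\qquad
q_n(\delta)=\min\{\eps: P(J_n>\eps)\le\delta\},\qquad L=\log\frac1\delta .
\]

For a support of size $k$, an early exponential bound is due to Devroye \cite{devroye}. A union bound over subsets of the support gives the Bretagnolle--Huber--Carol inequality \cite[Proposition A.6.6]{vw},
\begin{equation}\label{eq:bhc}
P(J_n>\eps)\le 2^k\exp(-n\eps^2/2),
\end{equation}
and Weissman et al.\ \cite{weissman} adapted its exponent to $\bp$. Further estimates follow, through Pinsker's inequality, from tail bounds for the relative entropy \cite{agrawal,mardia}. All of these need $k<\infty$. Berend and Kontorovich \cite{bk} removed this restriction by combining McDiarmid's inequality with a bound on $\E J_n$.

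\begin{known}[Berend and Kontorovich]
Let $\alpha_n=2\sum_{p_j<1/n}p_j$ and $\beta_n=n^{-1/2}\sum_{p_j\ge1/n}\sqrt{p_j}$. Then
\begin{equation}\label{eq:bk}
P(J_n>\alpha_n+\beta_n+\eps)\le\exp(-n\eps^2/2),\qquad \eps>0.
\end{equation}
The same is true with $n^{-1/2}\sum_j\sqrt{p_j}$, and hence with $\sqrt{k/n}$, in place of $\alpha_n+\beta_n$.
\end{known}

The centering was later made empirical \cite{ckw}, and Rio \cite{rio} improved the exponent in McDiarmid's inequality at higher orders in $\eps$. For balanced $\bp$, Sanov's theorem shows that the constant $1/2$ is optimal among exponents of the form $nR(\eps,\bp)$ \cite{bhk}. At a given sample size, however, the constant can be wrong: as we shall see, even the bound $q_n(\delta)\le\E J_n+\sqrt{2L/n}$, which uses the exact mean, may be too large by a multiple of $\sqrt{L/n}$.

Exact constants are known in particular limits. There is a central limit theorem with variance $1-2/\pi$ for fine partitions \cite{bgl}, and a large deviation limit for fixed $\eps$ and $o(n/\log n)$ cells of vanishing mass \cite{bdgv}. Gupta and Price \cite{gp} treat moderate deviations for the uniform distribution with $n\le k$; see \cite{hm,mir} for other additive statistics of the counts. We know of no result of this precision that holds uniformly in $\bp$, $n$ and $\delta$.

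This paper supplies one. Our main result, Theorem \ref{thm:main}, determines $q_n(\delta)$ to within $C/\sqrt n$ for all $\bp$, all $n$ and all $\delta\le1/2$. Thus no deviation bound for $J_n$, however it depends on $\bp$, can improve on ours by more than $C/\sqrt n$.

\section{Main results}

The letters $c,C$ denote positive absolute constants, which may change from line to line. Put $\lambda_j=np_j$, and let $Y=(Y_j)$ have independent coordinates $Y_j\sim\poi(\lambda_j)$. Passing from $N$ to $Y$ and then tilting is a familiar route to multinomial asymptotics \cite{gp,hm,mir}. For upper bounds we use the fact that, for sums of convex functions of the counts, this passage costs no prefactor (Lemma \ref{lem:poisson}). Its simplest consequence is that $nJ_n^2$ obeys the Chernoff bound of a $\chi^2_k$ variable.

\begin{theorem}\label{thm:finite}
If the support of $\bp$ has size $k$, then
\[
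P(J_n>\eps)\le\Bigl(\frac{en\eps^2}{k}\Bigr)^{k/2}\exp(-n\eps^2/2),\qquad \eps\ge\sqrt{k/n}.
\]
\end{theorem}

At $\eps=x\sqrt{k/n}$ the exponent is $\frac k2(x-1)^2+k(x-1-\log x)$, of which the first term alone is the exponent in \cite{bk}. Combining \cite{agrawal} with Pinsker's inequality gives a bound of the same shape with $2(k-1)$ in place of $k$.

For arbitrary support, define
\[
d_j=\E|Y_j-\lambda_j|=\frac{2e^{-\lambda_j}\lambda_j^{\lfloor\lambda_j\rfloor+1}}{\lfloor\lambda_j\rfloor!},
\qquad \gamma_n=\frac1n\sum_j d_j .
\]
Since $d_j\le\min\{2\lambda_j,\sqrt{\lambda_j}\}$, the number $\gamma_n$ is at most each of the centerings in \cite{bk}. It is also within $1/\sqrt n$ of $\E J_n$ (Lemma \ref{lem:couple}).

\begin{theorem}\label{thm:product}
For all $\bp$ and $n$, and all $s,\eps>0$,
\[
P(J_n>\eps)\le\exp\bigl(-ns\eps+ns^2/2\bigr)\prod_{j\in\N}\min\{2,\,1+sd_j\}.
\]
In particular, with $\sigma_n^2=1-\frac1n\sum_jd_j^2>0$,
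\begin{align}
P(J_n>\gamma_n+\eps)&\le\exp\Bigl(-\frac{n\eps^2}2-\sum_j\bigl[\eps d_j-\log(1+\eps d_j)\bigr]\Bigr),\label{eq:strict}\\
P(J_n>\gamma_n+\eps)&\le\exp\Bigl(-\frac{n\eps^2}{2\sigma_n^2}+\frac{\eps^3}{3\sigma_n^6}\sum_jd_j^3\Bigr).\label{eq:bern}
\end{align}
\end{theorem}

The first bound contains (\ref{eq:bhc}), and (\ref{eq:strict}) is strictly stronger than (\ref{eq:bk}) for every $\bp$, $n$ and $\eps$. To see the size of the gain, let $\bp$ be uniform on $k$ points, with $1\ll L\ll k\ll n$. Then $\sigma_n^2\to1-2/\pi$, and (\ref{eq:bern}) gives
\begin{equation}\label{eq:example}
q_n(\delta)\le\E J_n+(1+o(1))\sqrt{2(1-2/\pi)L/n}.
\end{equation}
Here the constant $1/2$ in the exponent has become $1.37\ldots$

To be sharp in all regimes we keep the Poisson transforms intact and treat the heaviest atoms separately. Let $\phi(x)=e^x-1-x$ and
\begin{align}
\psi_j(\theta,b)&=\log\E\exp\bigl(\theta(\lambda_j-Y_j)_++b(Y_j-\lambda_j)\bigr)\notag\\
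&=\log\Bigl[e^{\lambda_j\phi(b-\theta)}P\bigl(\poi(\lambda_je^{b-\theta})\le\lambda_j\bigr)
+e^{\lambda_j\phi(b)}P\bigl(\poi(\lambda_je^{b})>\lambda_j\bigr)\Bigr].\label{eq:psi}
\end{align}
Write $[m]=\{1,\ldots,m\}$ and $\lambda(A)=\sum_{j\in A}\lambda_j$. For an integer $m\ge0$ and $B\subseteq[m]$, put
\[
\Lambda_{m,B}(\theta,b)=\lambda(B)\,\phi(b-\theta)+\lambda([m]\setminus B)\,\phi(b)+\sum_{j>m}\psi_j(\theta,b),
\]
and define
\begin{equation}\label{eq:r}
r_m=\frac2n\,\max_{B\subseteq[m]}\ \inf_{\theta>0,\ b\in\R}\ \frac{\Lambda_{m,B}(\theta,b)+L+m\log2}{\theta}.
\end{equation}
The set $B$ enters only through its mass, so this is an optimization over three scalars, whatever the size of the support.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\bp$ and $n$.
\begin{itemize}
\item[(i)] For $0<\delta<1$ and every $m\ge0$, we have $P(J_n>r_m)\le\delta$.
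\item[(ii)] For $0<\delta\le1/2$ and $m=\lceil\sqrt L\,\rceil$, we have $P(J_n>r_m-C/\sqrt n)>\delta$.
\end{itemize}
Consequently,
\[
r_{\lceil\sqrt L\rceil}-\frac{C}{\sqrt n}\ \le\ q_n(\delta)\ \le\ r_{\lceil\sqrt L\rceil},\qquad 0<\delta\le1/2 .
\]
\end{theorem}

Theorem \ref{thm:product} is a relaxation of the case $m=0$ of (i), while $m=k$ gives the union bound over subsets used in \cite{weissman}. Most of the work lies in (ii). Unless the mass is dominated by one atom or by atoms smaller than $1/n$, the error in (ii) is of lower order than the deviation from the mean as $\delta\to0$. Thus (\ref{eq:r}) has the exact constant in front of that deviation, uniformly in $\bp$:

\begin{prop}\label{prop:ratio}
There is an absolute constant $C$ such that, if $p_1\le1/2$, $\alpha_n\le1/2$ and $C\le L\le n$, then
\[
1-\frac{C}{\sqrt L}\ \le\ \frac{q_n(\delta)-\E J_n}{r_{\lceil\sqrt L\rceil}-\E J_n}\ \le\ 1 .
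\]
\end{prop}

By (\ref{eq:example}), the bound $\E J_n+\sqrt{2L/n}$ has neither this property nor that of Theorem \ref{thm:main}(ii).

\begin{rem}
We have not optimized $C$, which appears only in the lower bounds. If $p_1$ is near $1$, or almost all the mass lies on atoms much smaller than $1/n$, then $J_n$ can fluctuate on a scale finer than $1/\sqrt n$. Theorem \ref{thm:main} remains true there but does not resolve that scale.
\end{rem}

\section{Proofs}

For a vector of counts $y$, write $|y|=\sum_jy_j$ and $T(y)=\sum_j(\lambda_j-y_j)_+$, so that $nJ_n=2T(N)$. Given $m$ and $B\subseteq[m]$, let
\[
T_B(y)=\sum_jf_j(y_j),\qquad
f_j(x)=\begin{cases}\lambda_j-x,& j\in B,\\ 0,& j\in[m]\setminus B,\\ (\lambda_j-x)_+,& j>m.\end{cases}
\]
Each $f_j$ is convex, nonincreasing and $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:TB}
T=\max_{B\subseteq[m]}T_B,\qquad
\Lambda_{m,B}(\theta,b)=\log\E\exp\bigl(\theta T_B(Y)+b(|Y|-n)\bigr).
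\end{equation}
Since $|T_B(Y)|\le n+|Y|$, the function $\Lambda_{m,B}$ is finite, smooth and convex on $\R^2$. Indices with $\lambda_j=0$ contribute nothing to any of the sums below.

We use the theorem of Davenport and P\'olya \cite{dp}: if $(x_l)_{l\ge0}$ and $(y_l)_{l\ge0}$ are positive log-convex sequences, then so is their binomial convolution $\sum_{i=0}^l\binom li x_iy_{l-i}$.

\begin{lemma}\label{lem:poisson}
For $\theta\ge0$ and $b\in\R$, we have $\log\E e^{\theta T_B(N)}\le\Lambda_{m,B}(\theta,b)$.
\end{lemma}

\begin{proof}
First consider finitely many cells of positive probability and convex functions $g_j$. The expectation of $\exp\sum_jg_j$, evaluated at the counts of a sample of size $l$, is
\[
G(l)=\sum_{|y|=l}\frac{l!}{\prod_jy_j!}\prod_jp_j^{y_j}e^{g_j(y_j)} .
\]
This is an iterated binomial convolution of log-convex sequences. Hence $G$ is log-convex, and in particular convex. By Jensen's inequality,
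\[
\E e^{\sum_jg_j(N_j)}=G(n)\le\E G(|Y|)=\E e^{\sum_jg_j(Y_j)} .
\]
Now fix $i\ge m$ and merge the atoms beyond $i$ into one cell. Take $g_j(x)=\theta f_j(x)+bx$ for $j\le i$, and the function $bx$ on the merged cell. Divide by $e^{bn}$ and let $i\to\infty$, using monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Take $\theta=2s$, and choose $b$ so that $u=e^b$ equals $\theta/(1-e^{-\theta})$. With $v=e^{b-\theta}$ we have $u-v=\theta$ and $ue^{-u}=ve^{-v}$. Therefore
\[
\phi(b-\theta)=\phi(b)=s\coth s-1+\log\frac{\sinh s}{s}\le\frac{s^2}3+\frac{s^2}6=\frac{s^2}2 .
\]
(The same function of $s$ appears in \cite{rio}.) Fix $j$ with $\lambda_j>0$ and put $l=\lfloor\lambda_j\rfloor$. By (\ref{eq:psi}), $\psi_j(\theta,b)=\lambda_j\phi(b)+\log(1+\tau_j)$, where
\[
\tau_j=P(\poi(\lambda_jv)\le l)-P(\poi(\lambda_ju)\le l)
=\int_{\lambda_jv}^{\lambda_ju}\frac{e^{-z}z^l}{l!}\,dz=\frac{d_j}2\,F(\lambda_j)
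\]
and $F(z)=\int_v^ux^le^{z(1-x)}\,dx$. Clearly $\tau_j\le1$.

Since $xe^{1-x}\le1$, we have $F(l)\le u-v$. The function $(xe^{1-x})^{l+1}$ takes equal values at $u$ and $v$, and its derivative is $(l+1)(x^l-x^{l+1})e^{(l+1)(1-x)}$. Hence also
\[
F(l+1)=\int_v^u(xe^{1-x})^{l+1}\,dx\le u-v .
\]
As $F$ is convex, $F(\lambda_j)\le u-v=2s$, and so $\tau_j\le sd_j$. Summing over $j$,
\begin{equation}\label{eq:closed}
\Lambda_{0,\emptyset}(2s,b)\le\frac{ns^2}2+\sum_j\log\min\{2,1+sd_j\}\le\frac{ns^2}2+ns\gamma_n .
\end{equation}
Lemma \ref{lem:poisson} and Markov's inequality give the first claim. Apply it at $\gamma_n+\eps$. The choice $s=\eps$ gives (\ref{eq:strict}). The choice $s=\eps/\sigma_n^2$, together with $\log(1+x)\le x-x^2/2+x^3/3$, gives (\ref{eq:bern}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We have $\sum_jd_j\le\sum_j\sqrt{np_j}\le\sqrt{nk}$, so the AM--GM inequality gives $\prod_j(1+sd_j)\le(1+s\sqrt{n/k})^k$. Take $s=\eps-\sqrt{k/n}$ in Theorem \ref{thm:product}. If this $s$ is zero, the claim is trivial.
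\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:poisson} and Markov's inequality, $T_B(N)$ exceeds the fraction in (\ref{eq:r}) with probability at most $2^{-m}\delta$, for any $\theta>0$ and $b$. Passing to the infimum, $P(T_B(N)>nr_m/2)\le2^{-m}\delta$. Sum over $B$ and use (\ref{eq:TB}).
\end{proof}

For the lower bound we tilt the law of $Y$. The difficulty is that a tilted count can be bimodal, with one mode on each side of $\lambda_j$, so the tilted sums need not concentrate at scale $\sqrt n$. For heavy atoms we will fix the side, at a cost of one bit each. For the other atoms, the following small-ball estimate will replace concentration.

\begin{lemma}\label{lem:ball}
Let $Z_j$ be independent centered random vectors in $\R^2$ with
\[
V=\sum_j\E\|Z_j\|^2<\infty,\qquad \sum_j\E\|Z_j\|^2\pred{\|Z_j\|>1}\le1 .
\]
Then $W=\sum_jZ_j$ satisfies $P(\|W\|\le C)\ge c/(1+V)$.
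\end{lemma}

\begin{proof}
Let $\|\xi\|\le1/16$. Put $a_j=\E\langle\xi,Z_j\rangle^2$, $a(\xi)=\sum_ja_j$ and $F_j=\E e^{i\langle\xi,Z_j\rangle}$. Since $\E\|Z_j\|^2\le2$, we have $|F_j-1|\le a_j/2\le\|\xi\|^2$, and thus
\[
|\log F_j-(F_j-1)|\le|F_j-1|^2\le\|\xi\|a_j .
\]
The inequality $|e^{ix}-1-ix+x^2/2|\le\min\{|x|^3,x^2\}$ gives
\[
|F_j-1+a_j/2|\le\|\xi\|a_j+\|\xi\|^2\,\E\|Z_j\|^2\pred{\|Z_j\|>1}.
\]
Hence $\E e^{i\langle\xi,W\rangle}=\exp(-a(\xi)/2+z)$ with $|z|\le2\|\xi\|(1+a(\xi))\le(1+a(\xi))/8$. Using $|e^z-1|\le|z|e^{|z|}$, we obtain
\begin{equation}\label{eq:cf}
\bigl|\E e^{i\langle\xi,W\rangle}-e^{-a(\xi)/2}\bigr|\le C\|\xi\|e^{-a(\xi)/4}.
\end{equation}

We integrate this against a test function of the kind used in linear programming bounds for packings \cite{ce}. The function $\chi(\xi)=(1-\|\xi\|^2)_+^3$ is twice continuously differentiable, and on the unit disc
\[
\Delta\chi=12(1-\|\xi\|^2)(3\|\xi\|^2-1)\ge-12\chi .
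\]
So the convolution $g=\chi*(\Delta\chi+16\chi)$ satisfies $g\ge4\chi*\chi\ge0$. It is bounded, vanishes for $\|\xi\|>2$, and is at least $c$ for $\|\xi\|\le1$. As $\hat\chi$ is real and bounded,
\[
\hat g(x)=\int g(\xi)e^{i\langle\xi,x\rangle}d\xi=(16-\|x\|^2)\hat\chi(x)^2\le C\pred{\|x\|\le4}.
\]
For $0<\eta\le1/32$, it follows from (\ref{eq:cf}) that
\[
C\,P(\|W\|\le4/\eta)\ge\E\hat g(\eta W)
\ge c\int_{\|\xi\|\le1}e^{-a(\eta\xi)/2}d\xi-C\eta\int_{\|\xi\|\le2}e^{-a(\eta\xi)/4}d\xi .
\]
Because $a$ is a nonnegative quadratic form, the substitution $\xi\mapsto2\xi$ shows that the second integral is at most four times the first. The first is at least $\int_{\|\xi\|\le1}e^{-V\|\xi\|^2/2}d\xi\ge c/(1+V)$. It remains to take for $\eta$ a small absolute constant.
\end{proof}

From now on, $h(x)=x\log x-x+1$.

\begin{lemma}\label{lem:local}
If $\lambda,x\ge0$ and $\max\{\lambda,\lambda x\}\le n$, then
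\[
P\bigl(|\poi(\lambda)-\lambda x|\le4\sqrt n\bigr)\ge e^{-\lambda h(x)-1}.
\]
\end{lemma}

\begin{proof}
If $|\lambda x-\lambda|\le2\sqrt n$, the probability is at least $3/4$ by Chebyshev's inequality. Otherwise, at least $2\sqrt n-1\ge\sqrt n$ integers $y$ lie strictly between $\lambda x$ and $\lambda$ and within $2\sqrt n$ of $\lambda x$. Each satisfies $1\le y\le n$ and $h(y/\lambda)\le h(x)$. Since $y!\le e\sqrt y\,(y/e)^y$, each has probability at least $e^{-\lambda h(x)-1}/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:couple}
There is a coupling in which $T(N)\ge T(Y)-(n-|Y|)_+$. Furthermore, $|\E J_n-\gamma_n|\le1/\sqrt n$ and $\E(J_n-\gamma_n)^2\le4/n$.
\end{lemma}

\begin{proof}
Realize $Y$ as the counts of an initial segment of $X_1,X_2,\ldots$ whose length is an independent $\poi(n)$ variable. Adding an observation lowers $T$ by an amount in $[0,1]$, which proves the first claim. The sum $S=\sum_j|Y_j-\lambda_j|$ has mean $n\gamma_n$ and variance at most $n$, and $\E(nJ_n-S)^2\le\E(|Y|-n)^2=n$. The other two claims follow.
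\end{proof}

For the next three lemmas, fix $m\ge1$ and $B\subseteq[m]$, and write $\Lambda=\Lambda_{m,B}$. We use $P=\bigotimes_jP_j$ for the law of $Y$, and $D$ for relative entropy. For $\theta\ge0$ and $b\in\R$, define the product measure $Q=\bigotimes_jQ_j$ by
\[
\frac{dQ}{dP}=\exp\bigl(\theta T_B(Y)+b(|Y|-n)-\Lambda(\theta,b)\bigr),
\]
and put $u=e^b$, $v=e^{b-\theta}$ and $\mu_j=\E_QY_j$. Then $(y+1)Q_j(y+1)=\rho_j(y)Q_j(y)$, where
\[
\rho_j(y)=\lambda_ju\,e^{\theta(f_j(y+1)-f_j(y))}\in[\lambda_jv,\lambda_ju]
\]
is nondecreasing in $y$. This gives an identity of Stein--Chen type: for $g$ of polynomial growth,
\begin{equation}\label{eq:stein}
\E_Q\bigl[(Y_j-\rho_j(Y_j))\,g(Y_j)\bigr]=\E_Q\bigl[\rho_j(Y_j)\,(g(Y_j+1)-g(Y_j))\bigr].
\end{equation}
In particular, $\mu_j=\E_Q\rho_j(Y_j)\in[\lambda_jv,\lambda_ju]$.

\begin{lemma}\label{lem:tilt}
For each $\theta\ge0$ there is a unique $b=b(\theta)$ with $\sum_j\mu_j=n$, and $0\le b\le\theta$. With this choice,
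\[
I(\theta):=D(Q\|P)=\theta\,\E_QT_B-\Lambda(\theta,b)
\]
is continuous in $\theta$ and satisfies $0\le I(\theta)\le n\theta^2$.
\end{lemma}

\begin{proof}
The mean $\E_Q|Y|$ lies between $ne^{b-\theta}$ and $ne^b$, and its derivative in $b$ is $\var_Q|Y|>0$. This gives the existence, uniqueness and range of $b(\theta)$. Continuity follows from the implicit function theorem.

The law $Q_j$ has a nondecreasing likelihood ratio with respect to $\poi(\lambda_jv)$, and so dominates it stochastically. Since $f_j$ is nonincreasing and $1$-Lipschitz, and $e^{-\theta}\le v\le1$,
\[
\E_Qf_j(Y_j)\le\E f_j(\poi(\lambda_jv))\le\E_Pf_j(Y_j)+\lambda_j(1-v)\le\E_Pf_j(Y_j)+\lambda_j\theta .
\]
Since $|Y|$ has mean $n$ under both measures,
\[
I(\theta)\le D(Q\|P)+D(P\|Q)=\theta(\E_QT_B-\E_PT_B)\le n\theta^2.\qedhere
\]
\end{proof}

Now let $\theta>0$, $b=b(\theta)$ and $M=m+\lceil\theta\sqrt n\rceil$. Split the quantities
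\[
I(\theta)=I'+I'',\qquad \E_QT_B=t'+t'',\qquad n=\sum_j\mu_j=n'+n''
\]
into the contributions of the coordinates $j\le M$ (one prime) and $j>M$ (two primes).

\begin{lemma}\label{lem:light}
We have
\[
P\Bigl(\sum_{j>M}(\lambda_j-Y_j)_+\ge t''-C\sqrt n,\ \ \sum_{j>M}Y_j\ge n''-C\sqrt n\Bigr)\ge e^{-I''-CM}.
\]
\end{lemma}

\begin{proof}
For $j>M$, let $Z_j$ be the vector $(f_j(Y_j),Y_j)$ minus its mean under $Q$, and put $W=\sum_{j>M}Z_j$. It suffices to show that
\begin{equation}\label{eq:Qball}
Q(\|W\|\le C\sqrt n)\ge c/M .
\end{equation}
Indeed, this event is contained in the event of the lemma. On it, the log-likelihood ratio of the coordinates $j>M$ equals $I''+\langle(\theta,b),W\rangle\le I''+CM$, because $0\le b\le\theta\le M/\sqrt n$.

Put $R_j=Y_j-\rho_j(Y_j)$. Applying (\ref{eq:stein}) with $g(y)=y-\rho_j(y)$, whose increments are at most $1$, gives $\E_QR_j^2\le\mu_j$. As $f_j$ is $1$-Lipschitz,
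\begin{equation}\label{eq:Zvar}
\E_Q\|Z_j\|^2\le2\var_QY_j\le4\mu_j+4\var_Q\rho_j(Y_j).
\end{equation}

Suppose first that $u-v\ge2\theta$, and put $z=\lambda_j(u-v)/2$. Since $\psi_j(\theta,b)\ge\lambda_j\phi(b)$,
\[
Q(Y_j<\lambda_j)\le e^{\lambda_j\phi(b-\theta)-\lambda_j\phi(b)}=e^{-\lambda_j(u-v-\theta)}\le e^{-z}.
\]
On $\{Y_j\ge\lambda_j\}$ we have $\rho_j(Y_j)=\lambda_ju\ge2z$. Thus $\mu_j\ge2z(1-e^{-z})$, and
\[
\var_Q\rho_j(Y_j)\le\E_Q(\lambda_ju-\rho_j(Y_j))^2\le4z^2e^{-z}\le4z(1-e^{-z})\le2\mu_j .
\]
By (\ref{eq:Zvar}), $\E_Q\|W\|^2\le12n$, and (\ref{eq:Qball}) follows from Chebyshev's inequality.

Suppose next that $u-v<2\theta$. For $j>M$ we have $\theta\lambda_j\le\theta n/M\le\sqrt n$. Both $\rho_j(Y_j)$ and $\mu_j$ lie in a fixed interval of length at most $2\theta\lambda_j$. Hence $\var_Q\rho_j(Y_j)\le\theta^2\lambda_j^2\le M\lambda_j$, and (\ref{eq:Zvar}) gives
\[
\sum_{j>M}\E_Q\|Z_j\|^2\le8Mn .
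\]
For the same reason $|Y_j-\mu_j|\le|R_j|+2\sqrt n$, so that $\E_Q|Y_j-\mu_j|\le3\sqrt n$ and
\[
\|Z_j\|\le2|Y_j-\mu_j|+\E_Q|Y_j-\mu_j|\le2|R_j|+7\sqrt n .
\]
Therefore $\|Z_j\|\le4|R_j|$ whenever $\|Z_j\|>14\sqrt n$, and
\[
\sum_{j>M}\E_Q\|Z_j\|^2\pred{\|Z_j\|>14\sqrt n}\le16n .
\]
Lemma \ref{lem:ball}, applied to the vectors $Z_j/(14\sqrt n)$, gives (\ref{eq:Qball}).
\end{proof}

The heavy atoms are handled by a rounding argument in the spirit of the Shapley--Folkman lemma. This step is the reason for taking $m$ as large as $\sqrt L$.

\begin{lemma}\label{lem:heavy}
Put $H=I'+M\log2$. If $H\le m^2$, then
\[
P\Bigl(\sum_{j\le M}(\lambda_j-Y_j)_+\ge t'-10\sqrt n,\ \ \sum_{j\le M}Y_j\ge n'-12\sqrt n\Bigr)\ge e^{-H-3}.
\]
\end{lemma}

\begin{proof}
For $j\le m$, put $\pi_j=\pred{j\in B}$, $v_j=v$ and $u_j=u$. For $m<j\le M$, put $\pi_j=Q(Y_j<\lambda_j)$, and let $\lambda_jv_j$ and $\lambda_ju_j$ be the means of $Q_j$ conditioned on $Y_j<\lambda_j$ and on $Y_j\ge\lambda_j$, respectively (take $u_j=v_j=1$ if $\lambda_j=0$). In every case $0\le v_j\le1\le u_j$, and
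\begin{gather*}
\mu_j=\lambda_j\bigl(\pi_jv_j+(1-\pi_j)u_j\bigr),\qquad \E_Qf_j(Y_j)=\lambda_j\pi_j(1-v_j),\\
\lambda_j\bigl(\pi_jh(v_j)+(1-\pi_j)h(u_j)\bigr)\le D(Q_j\|P_j)+\log2 .
\end{gather*}
For $j\le m$ the inequality holds because $Q_j$ is Poisson. For $j>m$, the average divergence of the two conditional laws from $P_j$ equals $D(Q_j\|P_j)$ plus the binary entropy of $\pi_j$, and any law with mean $\lambda x$ has divergence at least $\lambda h(x)$ from $\poi(\lambda)$.

Let $a_-=\sum_{j\le M}\lambda_j\pi_j$ and $a_+=\sum_{j\le M}\lambda_j(1-\pi_j)$. Let $\bar v\le1$ and $\bar u\ge1$ be the averages of the $v_j$ and of the $u_j$ with these respective weights; an average with total weight zero is taken to be $1$. By convexity of $h$,
\[
n'=a_-\bar v+a_+\bar u,\qquad t'=a_-(1-\bar v),\qquad a_-h(\bar v)+a_+h(\bar u)\le H .
\]

Since $\lambda(B)\le a_-\le\lambda(B)+\lambda([M]\setminus[m])$, there are $i\in[M]\setminus[m]$ and $\zeta\in[0,1]$ such that
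\[
a_-=\lambda(A_1)+\zeta\lambda_i,\qquad A_1=B\cup\{j:m<j<i\}.
\]
Put $A_2=\{i\}$ and $A_3=[M]\setminus(A_1\cup A_2)$, so that $a_+=\lambda(A_3)+(1-\zeta)\lambda_i$. Assign to the three sets the multipliers
\[
x_1=\bar v,\qquad x_2=\zeta\bar v+(1-\zeta)\bar u,\qquad x_3=\bar u .
\]
Then $\sum_l\lambda(A_l)x_l=n'\le n$ and $\sum_l\lambda(A_l)h(x_l)\le H$. By Lemma \ref{lem:local} and independence, with $P$-probability at least $e^{-H-3}$ we have
\[
\Bigl|\sum_{j\in A_l}Y_j-\lambda(A_l)x_l\Bigr|\le4\sqrt n,\qquad l=1,2,3 .
\]
On this event, $\sum_{j\le M}Y_j\ge n'-12\sqrt n$.

Put $\omega=\min\{1-\bar v,\bar u-1\}\in[0,1]$. From $1-x_2=\zeta(1-\bar v)-(1-\zeta)(\bar u-1)$ we get $(1-x_2)_+\ge\zeta(1-\bar v)-\omega$. So on the same event,
\[
\sum_{j\le M}(\lambda_j-Y_j)_+\ge\lambda(A_1)(1-\bar v)+\lambda_i(1-x_2)_+-8\sqrt n\ge t'-\lambda_i\omega-8\sqrt n .
\]
It remains to bound $\lambda_i\omega$. Both $h(\bar v)$ and $h(\bar u)$ are at least $\omega^2/3$, and $a_-+a_+=\lambda([M])\ge m\lambda_i$. Hence $m\lambda_i\omega^2\le3H\le3m^2$. Together with $\lambda_i\le n/m$, this gives $(\lambda_i\omega)^2\le3n$.
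\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $m=\lceil\sqrt L\,\rceil$, and let $B$ attain the maximum in (\ref{eq:r}). The events in Lemmas \ref{lem:light} and \ref{lem:heavy} are independent, and $1\le M\le2(m+\theta\sqrt n)$. Combining these lemmas with the coupling of Lemma \ref{lem:couple}, we find an absolute constant $K\ge2$ with the following property: if $\theta>0$ and $I(\theta)+K(m+\theta\sqrt n)\le m^2$, then
\begin{equation}\label{eq:lower}
P\bigl(T(N)\ge\E_QT_B-K\sqrt n\bigr)>\exp\bigl(-I(\theta)-K(m+\theta\sqrt n)\bigr).
\end{equation}

Suppose first that $Km\le L/2$. By Lemma \ref{lem:tilt} and the intermediate value theorem, there is a $\theta>0$ with
\[
I(\theta)+K(m+\theta\sqrt n)=L .
\]
As $L\le m^2$, inequality (\ref{eq:lower}) applies, and its right-hand side is $\delta$. We claim that $\theta\sqrt n\ge m/4$. Otherwise, since $m^2\le4L$, we would have
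\[
\frac L2\le L-Km\le n\theta^2+K\theta\sqrt n<\frac{m^2}{16}+\frac{Km}4\le\frac L4+\frac L8 ,
\]
which is impossible. Evaluating the fraction in (\ref{eq:r}) at $(\theta,b(\theta))$, we now get
\begin{align*}
\frac n2\,r_m&\le\E_QT_B+\frac{L-I(\theta)+m\log2}{\theta}\\
&=\E_QT_B+K\sqrt n+(K+\log2)\frac m\theta\ \le\ \E_QT_B+(5K+3)\sqrt n .
\end{align*}
Since $J_n=2T(N)/n$, the assertion follows from (\ref{eq:lower}).

Suppose now that $Km>L/2$. Then $L$ and $m$ are bounded by absolute constants. By (\ref{eq:TB}), $\Lambda_{m,B}\le\Lambda_{0,\emptyset}$ for $\theta\ge0$. Optimizing over $s$ in (\ref{eq:closed}) therefore gives
\[
r_m\le\gamma_n+\sqrt{2(L+m\log2)/n}\le\gamma_n+C/\sqrt n .
\]
On the other hand, Lemma \ref{lem:couple} and Chebyshev's inequality give $P(J_n>\gamma_n-3/\sqrt n)\ge5/9>\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $m=\lceil\sqrt L\,\rceil$. By Theorem \ref{thm:main}, it is enough to show that $r_m-\E J_n\ge c\sqrt{L/n}$.

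Let $0<\theta\le1$ and $b\in\R$. One of $b$ and $b-\theta$ has modulus at least $\theta/2$, so
\begin{equation}\label{eq:slope}
\max\{\phi(b),\phi(b-\theta)\}\ge\phi(-\theta/2)\ge\theta^2/10 .
\end{equation}
Jensen's inequality gives $\psi_j(\theta,b)\ge\theta d_j/2$ for all $j$. We claim that
\begin{equation}\label{eq:gain}
\psi_j(\theta,b)\ge\theta d_j/2+c\lambda_j\theta^2\qquad\text{if }\lambda_j\ge1 .
\end{equation}
If $\lambda_j\theta^2>100$, this follows from $\psi_j\ge\lambda_j\max\{\phi(b),\phi(b-\theta)\}$, from (\ref{eq:slope}), and from $\theta d_j/2\le\theta\sqrt{\lambda_j}/2\le\lambda_j\theta^2/20$.

Let $\lambda_j\theta^2\le100$. Each of the half-lines $y\le\lambda_j$ and $y\ge\lambda_j$ contains two sets of $P_j$-measure at least $c$ that are at distance at least $c\sqrt{\lambda_j}$ from each other. For large $\lambda_j$ this follows from the central limit theorem. For bounded $\lambda_j\ge1$, use the points $0,1$ and the points $\lceil\lambda_j\rceil,\lceil\lambda_j\rceil+1$. On one of the two half-lines, the function
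\[
g(y)=\theta(\lambda_j-y)_++b(y-\lambda_j)-\theta d_j/2
\]
is affine with slope of modulus at least $\theta/2$. Hence $|g(Y_j)|\ge c\theta\sqrt{\lambda_j}$ with probability at least $c$. As $\E g(Y_j)=0$, we have $\psi_j-\theta d_j/2=\log\bigl(1+\E\phi(g(Y_j))\bigr)$, and (\ref{eq:gain}) follows.

The atoms with $\lambda_j<1$ have total mass $\alpha_n/2\le1/4$. If the atoms $j>m$ with $\lambda_j\ge1$ have mass at least $1/8$, take any $B$ and use (\ref{eq:gain}). Otherwise $[m]$ has mass at least $5/8$, and we take for $B$ the shortest initial segment of mass at least $1/8$. Its mass is at most $\max\{p_1,1/4\}\le1/2$, so $[m]\setminus B$ also has mass at least $1/8$, and we use (\ref{eq:slope}). In either case, the function
\[
F(\theta)=\inf_b\Lambda_{m,B}(\theta,b)-\frac\theta2\sum_{j>m}d_j
\]
satisfies $F(\theta)\ge cn\theta^2$ on $[0,1]$.

Since $F$ is convex and $F(0)=0$, the ratio $F(\theta)/\theta$ is nondecreasing. Considering separately the values of $\theta$ below and above $\sqrt{L/n}\le1$, we find that $(F(\theta)+L)/\theta\ge c\sqrt{nL}$ for all $\theta>0$. Finally, $\sum_{j\le m}d_j\le\sqrt{mn}$, so (\ref{eq:r}) and Lemma \ref{lem:couple} give
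\[
r_m\ge\gamma_n-\sqrt{\frac mn}+c\sqrt{\frac Ln}\ge\E J_n+\frac{c\sqrt L-\sqrt m-1}{\sqrt n}.
\]
This is the required estimate once $L$ exceeds a suitable absolute constant.
\end{proof}

\end{document}
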